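# Minimax Exponents for Heterogeneity Analysis with Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group gap in the returns to a program can be split into effect heterogeneity and three terms that measure how versions of the program are targeted (Heiler and Knaus, 2025). Their estimation theory needs the number of versions $J$ to be $o(\sqrt n)$. This paper finds the exact minimax exponent of each term for $J=n^{\gamma}$ and every $\gamma<1$. We assume bounded outcomes, overlap relative to version shares, and $d$ confounders with a density bounded above and below. Propensities are $\alpha$-Hölder and outcome regressions are $\beta$-Hölder, with known $\alpha$ and $\beta\le\alpha+1$. When versions have comparable shares, the exponent is piecewise linear in $\gamma$ with infinitely many kinks, and it stays above $\alpha/(2\alpha+d)$. For comparable shares, $J=n^{1-o(1)}$ and any $\alpha,\beta>0$, the exponent equals $\alpha/(2\alpha+d)$ if $n/(J\log n)\to\infty$ and zero if $n/(J\log n)\to0$.

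## 1 Introduction

Many programs consist of many versions. If women gain less than men, they may respond differently to the same version, or they may receive different versions. Heiler and Knaus (2025), henceforth HK, separate these explanations by decomposing the gap into four terms.

Their argument calls for defining versions finely, since any variation left inside a version can again be mistaken for effect heterogeneity. A fine definition, such as track by center by instructor, leaves few units per version. HK's inference needs $J=o(\sqrt n)$ versions even with parametric nuisance functions, and their conclusion names this as a limitation. This leaves open how much the data can say about the decomposition at finer resolutions.

We answer this question for Hölder nuisance functions, assuming bounded outcomes, relative overlap, and a confounder density bounded above and below. Suppose $J=n^\gamma$ versions have comparable shares, the density is known, and all nuisance functions have smoothness $s$ in $d$ dimensions. Then each term has minimax error $n^{-r+o(1)}$, where

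$$
r=\min_{q=0,1,2,\dots}\frac{(q+1)s\,\{1+q(1-\gamma)\}}{2(q+1)s+qd},\qquad 0\le\gamma<1 .
$$

The value $q=0$ gives the parametric exponent, and $q=1$ extends the familiar second-order exponent. Every larger $q$ is the minimizer on some interval of $\gamma$. Theorem 5.1 also covers an unknown density, arbitrary shares, and propensity and outcome smoothness $\alpha,\beta$ with $\beta\le\alpha+1$.

With comparable shares, the exponent does not tend to zero as $\gamma\to1$. Once the number of units per version grows faster than $\log n$, the error is at most $n^{-\alpha/(2\alpha+d)+o(1)}$. This is the rate for estimating one propensity function from all $n$ observations. With $o(\log n)$ units per version, no polynomial rate is possible (Theorem 5.2).

All results concern exponents, and the estimators use the smoothness indices and the constants of the model. We do not derive limit distributions. For $\beta>\alpha+1$ and $\gamma<1$ our upper and lower bounds need not match.

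Section 2 reviews related work and Section 3 gives an example. Section 4 sets up the model, Section 5 states the rates, and Section 6 constructs the estimator. Proofs are in the Appendix.

## 2 Literature

The estimands come from HK, who build on Heiler and Knaus (2021) and VanderWeele and Hernán (2013). HK give sufficient conditions for asymptotic normality with growing $J$. Kramer, Kennedy and Opper (2026) derive minimax rates for the whole vector of mean potential outcomes under high-dimensional treatments. Our targets average that vector, so noise cancels across versions while bias does not.

The closest theory is for a single mean potential outcome. Robins et al. (2009) prove the lower bound $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ below the root-$n$ threshold. Robins et al. (2008, 2017) attain it with higher-order influence functions, given enough smoothness of a design density. Liu et al. (2017) remove that condition in the root-$n$ case. Higher-order bias correction across many small groups is also the subject of work on incidental parameters (Hahn and Newey, 2004; Bonhomme, Jochmans and Weidner, 2024). There each group has a finite-dimensional nuisance parameter, whereas here it has unknown functions.

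Our main contribution is the function $r(\gamma)$ below. Theorem 5.1 contains two further caps, and both have precedents. The cap for unequal shares corresponds to the bound for many discrete covariates of Zeng et al. (2024), matched by Tan and Syrgkanis (2026). The cap for an unknown density does not involve $J$. Aronow and Lopatto (2026) and Hou and Li (2026) study the cost of rough designs for other targets.

We borrow several tools. Truncating products of multiresolution terms goes back to Kerkyacharian and Picard (1996) and was developed by Robins et al. (2008). Estimating an inverse by a Neumann series in independent copies is used, for example, by Agarwal, Bullins and Hazan (2017). The lower bounds combine block mixtures (Robins et al., 2009) with moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016).

## 3 Motivating Example

This section is informal. Let $s=d$ and $J=n^{0.9}$, so each version has $N=n^{0.1}$ units. For this smoothness, HK's condition with kernel regression is $J=o(n^{1/6})$.

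Suppose we estimate each version's mean potential outcome with variance of order $1/N$. A series method can then use about $N$ terms, which leaves a bias of order $N^{-2s/d}=n^{-0.2}$. Averaging over versions reduces the standard deviation to $n^{-1/2}$ but leaves this bias in place.

It pays to make each version's estimate much noisier in exchange for less bias. Theorem 5.1 shows that the best trade gives an error of $n^{-0.44+o(1)}$. At $J=n^{0.99}$ the corresponding exponents are $0.02$ and about $0.37$. The task is therefore to find the variance cost of pushing the bias far below the standard deviation.

## 4 Framework and Decomposition

We observe $n$ independent copies of $(Y,T,X)$. The treatment is $T\in\{0,1,\dots,J\}$ with $J\ge2$, where $0$ is the control condition. The covariates are $X=(G,Z)$, with group $G\in\{0,1\}$ and confounders $Z\in[0,1]^d$. Define

$$
e_t(x)=P(T=t\mid X=x),\qquad e_t=P(T=t),\qquad \mu_t(x)=E[Y\mid T=t,X=x].
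$$

Under unconfoundedness, $\mu_t(x)$ is a conditional mean potential outcome. Let $\mu_t=E[\mu_t(X)]$ and $p_t=P(T=t\mid T\ge1)$. A superscript $g$ denotes additional conditioning on $G=g$.

Let DiM be the treated-minus-control difference in mean outcomes in group 1, less the same difference in group 0. HK write $\mathrm{DiM}=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where

$$
\begin{aligned}
\Delta_1&=\sum_{t\ge1}p_t(\mu_t^1-\mu_t^0)-(\mu_0^1-\mu_0^0) &&\text{(effect heterogeneity)},\\
\Delta_2&=\sum_{t\ge1}(p_t^1-p_t^0)\mu_t &&\text{(average targeting)},\\
\Delta_3&=\sum_{t\ge1}\big\{(p_t^1-p_t)(\mu_t^1-\mu_t)-(p_t^0-p_t)(\mu_t^0-\mu_t)\big\} &&\text{(group targeting)}.
\end{aligned}
$$

The remainder $\Delta_4$ is individualized targeting.

The $s$-Hölder norm is the maximum of two quantities: the sup norms of derivatives up to order $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of these derivatives. Fix $\alpha,\beta>0$ and $C_0\ge6$.

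**Assumption A (Bounds, Overlap and Smoothness).**

- A.1) $|Y|\le1$.
- A.2) $(G,Z)$ has a density $f$ with $1/C_0\le f\le C_0$.
- A.3) $1/C_0\le e_0\le1-1/C_0$. For all $t$ and $x$, $e_t>0$ and $e_t(x)/e_t\ge1/C_0$.
- A.4) For all $t$ and $g$, the $\alpha$-Hölder norm of $e_t(g,\cdot)/e_t$ and the $\beta$-Hölder norm of $\mu_t(g,\cdot)$ are at most $C_0$.

**Assumption B (Comparable Shares).** $1/C_0\le Je_t\le C_0$ for all $t\ge1$.

As in HK, overlap is measured relative to a version's share. The nuisance functions of different versions need not resemble one another, and $f$ need not be smooth.

For a model $\mathcal P$, the minimax error of term $j$ is

$$
R_{n,j}=\inf_{\hat\Delta}\sup_{P\in\mathcal P}\{E_P(\hat\Delta-\Delta_j)^2\}^{1/2}.
$$

We say that $f$ is known if $\hat\Delta$ may depend on it. Throughout, $N=n/J$, $a=\alpha/d$ and $b=\beta/d$.

## 5 Minimax Rates

### 5.1 Polynomially Many Units per Version

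Set $\kappa_0=0$ and

$$
\kappa_q=\max\Big\{\frac{q}{b+qa},\ \frac{q-a/b}{b+(q-1)a}\Big\}\quad(q\ge1),\qquad
r(\gamma)=\inf_{q\ge0}\frac{1+q(1-\gamma)}{2+\kappa_q}. \tag{1}
$$

**Theorem 5.1 (Minimax Exponent).** *Let $\beta\le\alpha+1$ and $\log J/\log n\to\gamma\in[0,1)$. For each $j\in\{1,2,3,4\}$, $R_{n,j}=n^{-r^*+o(1)}$, with $r^*$ as follows.*

| Model | $f$ known | $f$ unknown |
|---|---|---|
| Assumptions A and B | $r(\gamma)$ | $\min\{r(\gamma),\,a+b\}$ |
| Assumption A only | $\min\{r(\gamma),\,1-\gamma\}$ | $\min\{r(\gamma),\,1-\gamma,\,a+b\}$ |

*The lower bounds hold for all $\alpha,\beta>0$, even with binary outcomes and randomized access to the program, $e_0(x)\equiv1/2$.*

We have $\kappa_q<1/a$ and $\kappa_q\to1/a$. Hence only finitely many $q$ matter on each compact subset of $[0,1)$. At $\gamma=1$ the infimum is $\alpha/(2\alpha+d)$, and no $q$ attains it. So $r$ is concave and piecewise linear, with infinitely many kinks accumulating at 1.

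The second entry in $\kappa_q$ is the larger one exactly when $(q-1)\beta>q\alpha$. The least favorable distributions then vary on two spatial scales. Taking $q=1$ in (1) shows that an unknown density has no effect on the exponent once $1-\gamma\le2(a+b)$.

**Corollary 5.1 (Equal Smoothness).** *Let $\alpha=\beta=s$ and*

$$
\gamma_q=1-\frac{d}{q\{2(q+1)s+(q-1)d\}},\qquad q\ge1.
$$

*Then $r(\gamma)=1/2$ for $\gamma\le\gamma_1$, and $q$ attains the infimum in (1) for $\gamma_q\le\gamma\le\gamma_{q+1}$.*

Indeed, here $\kappa_q=qd/\{(q+1)s\}$. Term $q$ in (1) is at most term $q-1$ exactly when $\gamma\ge\gamma_q$, and $\gamma_q$ is increasing. For $s=d$ the first kinks are at $\gamma=3/4,\ 13/14,\ 29/30$, with exponents $1/2,\ 3/7,\ 2/5$. The limiting exponent is $1/3$.

### 5.2 Logarithmically Many Units per Version

**Theorem 5.2 (Collapse at $J\asymp n/\log n$).** *Consider Assumptions A and B with any $\alpha,\beta>0$, with $f$ known or unknown, and any $j\in\{1,2,3,4\}$.*

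*(i) If $\log J/\log n\to1$ and $N/\log n\to\infty$, then $R_{n,j}=n^{-\alpha/(2\alpha+d)+o(1)}$.*

*(ii) If $N/\log n\to0$, then $R_{n,j}=n^{-o(1)}$.*

The exponent in (i) does not depend on $\beta$. At this resolution, only the smoothness of the assignment mechanism determines it.

## 6 Estimation

### 6.1 Building Blocks

Fix a version $t$ and a group $g$. Suppose we know a scale $\pi_t$ with $1/C_0\le e_t/\pi_t\le C_0$, and set $N_t=n\pi_t$. Write

$$
\nu(dz)=f(g,z)\,dz,\qquad w=e_t(g,\cdot)/\pi_t,\qquad \mu=\mu_t(g,\cdot),\qquad v=w\mu .
$$

The building block is $\theta_t=\int\mu\,d\nu=\int(v/w)\,d\nu$.

Level $j$ divides $[0,1]^d$ into $k_j=2^{jd}$ dyadic cubes. Let $P_j$ be the $L^2(\nu)$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ on each cube. Put $w_j=P_jw$ and $\nabla_jw=w_j-w_{j-1}$, and likewise for $v$. Define

$$
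B_{j,j'}=(\nabla_jv)\,w_{j'}-v_{j'}\,\nabla_jw .
$$

Fix $\eta\in(0,1/2)$ and a bias tolerance $\epsilon$. Let $j_0$ be the first level with $k_j\ge n^{\eta/2}$. Let $j_1$ be the first level $j\ge j_0$ with $k_j^{a+b}\ge1/\epsilon$. Telescoping and multiplying two geometric series give

$$
\frac{v_{j_1}}{w_{j_1}}=\frac{v_{j_0}}{w_{j_0}}+\sum_{j_0<j\le j_1}\frac{B_{j,j}}{w_jw_{j-1}},\qquad
\frac1{w_jw_{j-1}}=\sum_{m\ge0}\sum_{\mathbf i}c_{j,\mathbf i}\,w_{j_0}^{-m-2}\prod_{l=1}^m\nabla_{i_l}w. \tag{2}
$$

Here $\mathbf i$ ranges over $\{j_0+1,\dots,j\}^m$, and

$$
c_{j,\mathbf i}=(-1)^m\,\#\{0\le m'\le m:\ i_l<j\text{ for all }l>m'\}.
$$

Let $K_{\mathbf i}=\prod_lk_{i_l}$ and $L=\lceil2/(\eta a)\rceil$. We keep $v_{j_0}/w_{j_0}$ and modify the rest of (2) in two steps.

1. **Pruning.** Keep the term $(j,\mathbf i)$ only if $m\le L$ and $k_j^bK_{\mathbf i}^a\le1/\epsilon$.
2. **Coarsening.** In each kept term, replace $B_{j,j}$ by $B_{j,j'}$. Here $j'$ is the first level in $[j_0,j]$ with $\min\{k_j^bk_{j'}^a,\,k_j^ak_{j'}^b\}K_{\mathbf i}^a\ge1/\epsilon$. If there is none, $j'=j$.

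### 6.2 Estimator

Draw a Poisson$(n/2)$ number of observations and distribute them uniformly over $F\asymp(\log n)^2$ folds. The folds are independent Poisson samples of mean size $n_F=n/(2F)$. More than $n$ observations are needed only with exponentially small probability. We ignore this event, because final estimates are clipped to a bounded range. Each fold serves as either a *covariate fold* or a *version fold*.

For a cube $Q$ of level $j$, let $\Phi_Q$ be a fixed orthonormal polynomial basis on $[0,1]^d$, transported affinely to $Q$ and set to zero outside. The matrix $M_Q=k_j\int\Phi_Q\Phi_Q'\,d\nu$ has eigenvalues in $[1/C_0,C_0]$. For $z\in Q$, a version fold gives

$$
\hat w_j(z)=\Phi_Q(z)'\hat I_Q\,\frac{k_j}{n_F\pi_t}\sum_i\Phi_Q(Z_i)\,1\{T_i=t,G_i=g\}.
$$

The estimate $\hat v_j$ has an extra factor $Y_i$ in the sum. If $f$ is known, $\hat I_Q=M_Q^{-1}$.

To estimate the inverse of a symmetric matrix $M$ with eigenvalues in $[c_1,c_2]$, take independent unbiased estimates $\hat M_1,\hat M_2,\dots$ and run

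$$
I_0=0,\qquad I_l=c_2^{-1}\mathrm{Id}+(\mathrm{Id}-\hat M_l/c_2)\,I_{l-1} \tag{3}
$$

for $\lceil C\log n\rceil$ steps, with $C$ large. If $f$ is unknown, $\hat I_Q$ comes from (3) with empirical versions of $M_Q$ from covariate folds. We estimate $1/w_{j_0}(z)$ by applying (3) to independent copies of $\hat w_{j_0}(z)$.

Now expand each kept term into its two products. Replace every factor by its estimate, using disjoint folds for different factors of a product. Integrate against $\nu$ if $f$ is known. Otherwise integrate against $\hat\nu=n_F^{-1}\sum_i1\{G_i=g\}\delta_{Z_i}$ from one more covariate fold. The result is $\hat\theta_t$.

### 6.3 Bias and Variance

Let $\mathcal G$ denote the covariate folds, and write $\ell_n$ for any fixed power of $\log n$. Set

$$
\mathcal V(\epsilon,N)=\sup_{q\ge0}\epsilon^{-\kappa_q}N^{-q}.
$$

**Proposition 6.1.** *Let Assumption A hold with $\beta\le\alpha+1$. Suppose $N_t\ge n^\eta$ and $1/n\le\epsilon\le1$. If $f$ is unknown, suppose also that $\epsilon\ge n^{-(1-\eta)(a+b)}$. Then, uniformly for large $n$,*

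$$
|E\hat\theta_t-\theta_t|\le\ell_n\epsilon,\qquad
\operatorname{Var}(\hat\theta_t)\le\ell_n\frac{\mathcal V(\epsilon,N_t)}{N_t},\qquad
\operatorname{Var}\big(E[\hat\theta_t\mid\mathcal G]\big)\le\frac{\ell_n}n .
$$

*Given $\mathcal G$, the estimates of different versions are independent.*

An average over $J$ comparable versions therefore has variance about $\mathcal V(\epsilon,N)/n$. Equating this with $\epsilon^2$ gives (1).

## 7 Concluding Remarks

Under our assumptions, effect heterogeneity and targeting can be separated at a polynomial rate with far more than $\sqrt n$ versions. Near $J=n$, the attainable accuracy depends on three features of the design: smooth assignment, comparable version shares, and more than logarithmically many units per version.

For $\beta>\alpha+1$, our lower bounds still apply, and our upper bounds apply with $\beta$ replaced by $\alpha+1$. Closing this gap remains open here, as does adaptation to unknown smoothness.

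# Supplemental Appendix

Constants in $\lesssim$ do not depend on $n$, $J$, $t$ or the distribution.

## A Proof of Proposition 6.1 and the Upper Bounds in Theorem 5.1

### A.1 Preliminaries

**Lemma A.1.** *Let $\xi_j=v_j-\mu w_j$ and $\beta\le\alpha+1$. For $j\ge j_0$ and large $n$,*

$$
\|w_j-w\|_\infty\lesssim k_j^{-a},\qquad \|\xi_j\|_\infty\lesssim k_j^{-b},\qquad
\Big|\int\frac{v_j}{w_j}\,d\nu-\theta_t\Big|\lesssim k_j^{-a-b}.
$$

*Proof.* By A.2), $P_j$ is uniformly bounded in sup norm on each cube $Q$. Let $\bar w$ and $\bar\mu$ be the Taylor polynomials at the center $z_Q$, of degrees $\lceil\alpha\rceil-1$ and $\lceil\beta\rceil-1$. Since $P_j\bar w=\bar w$, the first bound follows. In particular, $w_j$ is bounded away from zero.

Write $[\mu]h=P_j(\mu h)-\mu P_jh$. Because $P_j$ also fixes $\bar\mu\bar w$,

$$
\xi_j=[\mu]w=[\mu-\bar\mu]\bar w+[\mu-\mu(z_Q)](w-\bar w).
$$

The two terms are $O(2^{-j\beta})$ and $O(2^{-j(\min\{\beta,1\}+\alpha)})$. As $\beta\le\alpha+1$, this proves the second bound.

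The third quantity equals $|\int\xi_j/w_j\,d\nu|$. On $Q$ we have $1/w_j=h+O(k_j^{-a})$, where $h$ is the Taylor polynomial of $1/w$ of degree $\lceil\alpha\rceil-1$. The remainder contributes $O(k_j^{-a-b})$. By orthogonality,

$$
\int_Qh\xi_j\,d\nu=\int_Qh\mu(w-w_j)\,d\nu=\int_Qh(\mu-\bar\mu)(w-w_j)\,d\nu=O(k_j^{-a-b})\,\nu(Q).\qquad\square
$$

**Lemma A.2.** *In (3), suppose $E\|\hat M_l-M\|^2\le\sigma^2$ in Frobenius norm. Then $\|EI_l-M^{-1}\|\lesssim(1-c_1/c_2)^l$. If $\sigma$ is below a small constant, then $E\|I_l-EI_l\|^2\lesssim\sigma^2$ uniformly in $l$.*

*Proof.* With $A=\mathrm{Id}-M/c_2$, we have $EI_l=M^{-1}(\mathrm{Id}-A^l)$. Also

$$
I_l-EI_l=A(I_{l-1}-EI_{l-1})-c_2^{-1}(\hat M_l-M)I_{l-1},
$$

and the two summands are uncorrelated. Thus $x_l=E\|I_l-EI_l\|^2$ satisfies

$$
x_l\le\{(1-c_1/c_2)^2+C\sigma^2\}\,x_{l-1}+C\sigma^2 .\qquad\square
$$

Call a random function a *factor of level $j$* if it has three properties:

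- its mean is bounded;
- its pointwise variance is at most $\ell_nk_j/N_t$;
- its values in different cubes of level $j-1$ are independent.

When $f$ is unknown, every level we use has $k_j\lesssim n^{1-\eta}$. So Lemma A.2 applies to $\hat I_Q$ with $\sigma^2\lesssim k_j/n_F$. The Poisson variance formula then shows that the estimates of $w_j$, $v_j$, $\nabla_jw$ and $\nabla_jv$ are factors of level $j$.

Since $\ell_nk_{j_0}/N_t\to0$, Lemma A.2 also shows that the estimate of $1/w_{j_0}$ is a factor of level $j_0$. The mean of each factor is within $O(1/n)$ of its target.

### A.2 Bounding the Bias

There are $O(\log n)$ levels, and hence at most $\ell_n$ pairs $(j,\mathbf i)$ with $m\le L$. By Lemma A.1, stopping at level $j_1$ costs $O(\epsilon)$. Also $\sum_{i>j_0}\|\nabla_iw\|_\infty\lesssim n^{-a\eta/2}$. So the series in (2) converges, and its terms with $m>L$ sum to $O(1/n)$.

Substituting $v_j=\mu w_j+\xi_j$ cancels $\mu$:

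$$
B_{j,j'}=(\xi_j-\xi_{j-1})\,w_{j'}-\xi_{j'}\nabla_jw .
$$

Therefore, for $j_0\le j'\le j$,

$$
\|B_{j,j}\|_\infty\lesssim k_j^{-b},\qquad
\|B_{j,j}-B_{j,j'}\|_\infty\lesssim k_j^{-b}k_{j'}^{-a}+k_j^{-a}k_{j'}^{-b}.
$$

The product of the other factors in term $(j,\mathbf i)$ is $O(K_{\mathbf i}^{-a})$. Each pruning and each coarsening thus costs $O(\epsilon)$. By independence, estimating the factors adds a bias of $O(1/n)$ per term. The total bias is at most $\ell_n\epsilon$.

### A.3 Bounding the Variance

**Lemma A.3.** *Let $H$ be a product of a bounded number of independent factors with levels $i_1\ge i_2\ge\cdots$. Then*

$$
\operatorname{Var}\int H\,d\nu\le\frac{\ell_n}{N_t}\prod_{l\ge2}\Big(1+\frac{k_{i_l}}{N_t}\Big).
$$

*The same bound holds for $\int H\,d\hat\nu$ if $k_{i_1}\lesssim n$.*

*Proof.* The covariance of $H(z)$ and $H(z')$ is a sum over nonempty sets $\mathcal S$ of factors. Each summand is the product of the covariances of the factors in $\mathcal S$ and the means of the others.

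Let $l_*=\min\mathcal S$. The summand vanishes unless $z$ and $z'$ share a cube of level $i_{l_*}-1$. That event has $\nu\otimes\nu$-measure $O(1/k_{i_{l_*}})$. So the summand integrates to at most

$$
\frac{\ell_n}{N_t}\prod_{l\in\mathcal S\setminus\{l_*\}}\frac{k_{i_l}}{N_t}.
$$

Using $\hat\nu$ adds $n_F^{-1}\int EH^2\,d\nu\le\ell_nn^{-1}\prod_{l\ge1}(1+k_{i_l}/N_t)$. Finally, $n^{-1}(1+k_{i_1}/N_t)\lesssim1/N_t$. $\square$

The base term has variance at most $\ell_n/N_t$. In a kept term $(j,\mathbf i)$, take the level-$j$ difference in $B_{j,j'}$ as the first factor. Factors of level $j_0$ can be ignored, since $k_{j_0}\le N_t$.

It therefore suffices to prove the following claim. Consider the list $k_{i_1},\dots,k_{i_m}$, extended by $k_{j'}$ if $j'>j_0$. Then any $q$ entries have product $O(\epsilon^{-\kappa_q})$.

Put $x=\log k_j$, $y=\log k_{j'}$ and $R=\log(C/\epsilon)$, with $C$ a large constant. Let $\Sigma$ be the sum of the logarithms of the selected $k_{i_l}$. The pruning rule gives

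$$
bx+a\Sigma\le R. \tag{4}
$$

If $k_{j'}$ is not selected, then $\Sigma\le qx$. Hence (4) gives $\Sigma\le qR/(b+qa)$.

If $k_{j'}$ is selected, then $\Sigma\le(q-1)x$ and $y\le x$. Level $j'-1$ failed the coarsening rule, so

$$
\min\{bx+ay,\ ax+by\}+a\Sigma\le R .
$$

When $b\le a$, the minimum is $bx+ay$, and $\Sigma+y\le qR/(b+qa)$ as before. When $b>a$, the minimum is $ax+by$. Together with (4), this gives

$$
\frac{\Sigma+y}{R}\le\frac{\Sigma+y}{a\Sigma+\max\{bx,\ ax+by\}} .
$$

The right side increases in $\Sigma$, so set $\Sigma=(q-1)x$. It then increases in $y$ up to $y=(1-a/b)x$, and it is monotone from there to $y=x$. Its values at these two points are the two entries of $\kappa_q$. This proves the claim. Summing standard deviations over at most $\ell_n$ terms gives the variance bound.

Each product is multilinear in sums from distinct version folds. So $E[\hat\theta_t\mid\mathcal G]$ is obtained by replacing those sums with their means. If $f$ is known, the result is constant. Otherwise its factors have variance at most $\ell_nk_j/n$, and Lemma A.3 with $n$ in place of $N_t$ gives the bound $\ell_n/n$.

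Conditional independence holds because different versions use disjoint parts of the Poisson version folds. This proves Proposition 6.1.

### A.4 Aggregating over Versions

Let $e_{th}=P(T=t,G=h)$ and $\psi_{hg}=\sum_{t\ge1}e_{th}\theta_t$, where $\theta_t$ refers to group $g$. Then

$$
\sum_{t\ge1}p_t^h\mu_t^g=\frac{\psi_{hg}}{P(T\ge1,G=h)\,P(G=g)} .
$$

Each $\Delta_j$ is thus a Lipschitz function of the four $\psi_{hg}$, the two control values $\theta_0$, and finitely many means of bounded variables. After clipping estimates to their known ranges, it suffices to estimate $\psi_{hg}$ and $\theta_0$.

Let $\hat e_{th}$ be the count in a separate fold divided by $n_F$. Put $\hat\psi_{hg}=\sum_t\hat e_{th}\hat\theta_t$, with tolerance $\epsilon_t$ for version $t$. Conditional independence gives

$$
\operatorname{Var}(\hat\psi_{hg})\le\sum_te_{th}^2\operatorname{Var}(\hat\theta_t)+\max_t\operatorname{Var}\big(E[\hat\theta_t\mid\mathcal G]\big)+\sum_t\frac{e_{th}}{n_F}E\hat\theta_t^2 .
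$$

By Proposition 6.1, the mean squared error is at most

$$
\ell_n\Big\{\Big(\sum_t\pi_t\epsilon_t\Big)^2+\frac1n+\frac1n\sum_t\pi_t\mathcal V(\epsilon_t,N_t)\Big\}. \tag{5}
$$

Fix $0<\rho<r^*$, put $\epsilon=n^{-\rho}$, and take $\eta$ small. By (1), $\mathcal V(\epsilon,N)\le n^{1+o(1)}\epsilon^2$. For the control, take $\pi_0=1$ and note that $\mathcal V(\epsilon,n)\le\mathcal V(\epsilon,N)$.

*Comparable shares.* Take $\pi_t=1/J$ and $\epsilon_t=\epsilon$. Then (5) is at most $n^{-2\rho+o(1)}$.

*Arbitrary shares.* Now $\rho<1-\gamma$, so $N\epsilon\ge n^\eta$. Let $\pi_t$ be the count of version $t$ in a separate fold divided by $n_F$. Discard the versions with $\pi_t<\epsilon/J$.

By Poisson tail bounds, with probability $1-O(n^{-2})$ all retained versions have $e_t/\pi_t\in[1/2,2]$ and all discarded ones have $e_t\le2\epsilon/J$. Discarding then costs $O(\epsilon)$.

For a retained version, put $\tau=J\pi_t$ and $\epsilon_t=\epsilon\max\{1,1/\tau\}$. Then $\sum_t\pi_t\epsilon_t\lesssim\epsilon$. If $\tau\ge1$, then $\mathcal V(\epsilon_t,N_t)\le\mathcal V(\epsilon,N)$. If $\epsilon\le\tau\le1$, then

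$$
J\pi_t\,\epsilon_t^{-\kappa_q}N_t^{-q}=\tau\,(\epsilon/\tau)^{-\kappa_q}(\tau N)^{-q}.
$$

This is monotone in $\tau$. It is at most $\mathcal V(\epsilon,N)$ at $\tau=1$ and at most $1$ at $\tau=\epsilon$. Hence (5) is again at most $n^{-2\rho+o(1)}$. Letting $\rho\uparrow r^*$ proves the upper bounds.

## B Proof of the Lower Bounds

### B.1 A Submodel

Let $P(G=1)=1/3$, $e_0(x)=1/2$ and $Y\in\{-1,1\}$. Until Section B.5, $Z$ is uniform in both groups. Write $e_t(x)=w_t(x)/(2J)$ for $t\ge1$.

Arrange the versions in $\lfloor J/2\rfloor$ pairs $(t,t')$ with $w_{t'}=2-w_t$. An unpaired version has $w=1$. In group 0, set $w_t=3/2$. All outcome regressions vanish, except those of first members $t$ in group 1.

From now on, $w_t$ and $\mu_t(\cdot)$ refer to first members in group 1. We always keep $p_t^1=1/J$. With $\Theta=J^{-1}\sum_t\mu_t^1$, substitution gives

$$
\Delta_1=\tfrac43\Theta,\qquad \Delta_2=\Delta_3=-\tfrac16\Theta,\qquad \Delta_4=\mathrm{DiM}-\Theta .
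$$

DiM can be estimated at rate $n^{-1/2}$. So any slower lower bound for $\Theta$ applies to all four terms.

Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(0,\frac14)\times(0,1)^{d-1}$ and equal to 1 on an open set. Let $\varphi_1$ and $\varphi_2$ be its shifts by $1/4$ and $1/2$ in the first coordinate. Put $\phi=\varphi-(\varphi_1+\varphi_2)/2$. Then $\int\phi=0$, and $\int\phi^q>0$ for $q\ge2$. A subscript $Q$ denotes the copy rescaled to the cube $Q$, and $c$ is a small constant.

Take $w_t=1+c\phi$ and $\mu_t(\cdot)=\pm cn^{-1/2}\varphi$. The two sample distributions have bounded Kullback–Leibler divergence. Both $\Theta$ and $\Delta_4$ differ between them by order $n^{-1/2}$. Thus $R_{n,j}\gtrsim n^{-1/2}$.

For slower bounds we use a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. It suffices to find two priors, indexed by $\pm$, with these properties:

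- $\Theta$ has mean $\pm\Gamma\{1+o(1)\}$ and standard deviation $o(\Gamma)$;
- the squared Hellinger distance $\mathsf H^2$ between the two mixtures tends to zero.

No test can then tell the priors apart, so the minimax error is at least of order $\Gamma$.

For $q\ge1$, let $u_i=2i/q-1$ for $0\le i\le q$. Let $\Lambda_+$ and $\Lambda_-$ put mass $2^{1-q}\binom qi$ on $u_i$ for even and odd $i$, respectively. Their difference is a $q$-th finite difference. So their moments agree below order $q$, and their means are zero if $q\ge2$. Partial fractions give, for $|\tau|<1$,

$$
\int\frac{d(\Lambda_+-\Lambda_-)(u)}{1+\tau u}=\frac{2\,q!\,q^{-q}\,\tau^q}{\prod_{i=0}^q(1+\tau u_i)}. \tag{6}
$$

By symmetry of the $u_i$, the denominator is at most 1.

### B.2 Priors on Two Scales

Take nested dyadic partitions into $k$ cubes $Q$ and $k'$ cubes $Q'$, where $k^{1-a/b}\le k'\le k$. If $k'<k$, we require $q\ge2$. Set $\delta_w=ck^{-a}$ and $\delta_v=c(k')^{-b}$, and define

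$$
w_t=1+\delta_w\sum_QU_{tQ}\phi_Q,\qquad v_t=\delta_v\sum_{Q'}S_{tQ'}\varphi_{Q'},\qquad \mu_t(\cdot)=v_t/w_t,
$$

with $|U_{tQ}|\le1$ and $|S_{tQ'}|\le1$.

The functions $w_t-1$ and $v_t$ have $\alpha$- and $\beta$-Hölder norm $O(c)$, respectively. The derivatives of order $l$ of $v_t(1/w_t-1)$ are $O(\delta_v\delta_wk^{l/d})$, and $\delta_v\delta_w\le c^2k^{-b}$. So $\mu_t(\cdot)$ also has $\beta$-Hölder norm $O(c)$. Assumptions A and B therefore hold.

A *block* consists of a pair of versions and a cube $Q'$, within group 1. The priors are independent across blocks. With probability $1/2$, all coefficients in the block are zero. Otherwise $S$ is a uniform sign, and given $S$ the $K=k/k'$ variables $U_Q$ are independent draws from $\Lambda_{\pm S}$.

*Separation.* By (6), $\Theta$ has prior means $\pm\Gamma$. If $k=k'$, we use $q!/q^q\ge e^{-q}$ and the fact that $\phi=\varphi$ on the support of $\varphi$. This gives

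$$
\Gamma\gtrsim\delta_v(\delta_w/e)^q\qquad\text{uniformly in }q. \tag{7}
$$

If $k/k'\to\infty$ and $q\ge2$ is fixed, then

$$
\int\Big(\sum_{Q'}\varphi_{Q'}\Big)\Big(\sum_Q\phi_Q\Big)^q\ \longrightarrow\ \int\varphi\int\phi^q>0,
$$

so $\Gamma\gtrsim\delta_v\delta_w^q$. In both cases, independence across blocks gives $\operatorname{sd}(\Theta)\lesssim(Jk')^{-1/2}$.

*Distance.* Let $P_0$ be the law with all coefficients zero. Relative to $P_0$, an observation in group 1 has density $w_t+Yv_t$ if $T=t$, and $2-w_t$ if $T=t'$.

For densities $1+\chi$ and $1+\tilde\chi$ on a block, the Poisson likelihood ratios have inner product $\exp(2n\int\chi\tilde\chi\,dP_0)$. Here this equals

$$
\exp\Big(\lambda\sum_{Q\subset Q'}U_Q\tilde U_Q+\lambda'S\tilde S\Big),\qquad
\lambda\asymp\frac{N\delta_w^2}{k},\quad \lambda'\asymp\frac{N\delta_v^2}{k'} .
$$

Let $L_\pm$ be the mixture likelihood ratios of a block, and put $A_{\sigma\sigma'}=\iint e^{\lambda u\tilde u}\,d\Lambda_\sigma\,d\Lambda_{\sigma'}$. Then

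$$
\|L_+-L_-\|_2^2=\tfrac14\sinh(\lambda')\,\big(A_{++}^K-2A_{+-}^K+A_{--}^K\big).
$$

By moment matching, any two of the $A_{\sigma\sigma'}$ differ by at most $2e^\lambda\lambda^q/q!$. For $q\ge2$, each is at most $e^{\lambda^2/2}$ by Hoeffding's lemma.

The atom at zero ensures $L_\pm\ge1/2$. So the squared Hellinger distance of a block is at most $\|L_+-L_-\|_2^2$. Summing over the independent blocks gives

$$
\mathsf H^2\lesssim Jk\,\sinh(\lambda')\,e^{\lambda+(K-1)\lambda^2/2}\,\frac{\lambda^q}{q!}. \tag{8}
$$

### B.3 The Exponent $r(\gamma)$

Let $\gamma\in[0,1]$ and $r(\gamma)<\rho<1/2$. Let $q\ge1$ be the smallest index whose term in (1) is below $\rho$. Then

$$
\rho\kappa_q-q(1-\gamma)>1-2\rho\ge\rho\kappa_{q-1}-(q-1)(1-\gamma). \tag{9}
$$

Choose the two scales as follows.

- If the first entry of $\kappa_q$ is maximal, take $k=k'\asymp n^{\rho/(b+qa)}$.
- Otherwise $q\ge2$ and $b>a$. Take $k\asymp n^{\rho/\{b+(q-1)a\}}$ and $k'\asymp k^{1-a/b}$.

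In both cases,

$$
\delta_v\delta_w^q\asymp n^{-\rho},\qquad k^{q-1}k'\asymp n^{\rho\kappa_q},\qquad k^{q-1}\lesssim n^{\rho\kappa_{q-1}} .
$$

By (9), $k'/N\to\infty$. So $\lambda$, $\lambda'$ and $K\lambda^2$ are bounded, and $\operatorname{sd}(\Theta)\lesssim n^{-1/2}$. Now (8) and (9) give

$$
\mathsf H^2\lesssim n^{1-2\rho}\,\frac{N^q}{k^{q-1}k'}\to0 .
$$

Hence $R_{n,j}\gtrsim n^{-\rho}$. Letting $\rho\downarrow r(\gamma)$ gives the bound $r(\gamma)$ in Theorem 5.1. The case $\gamma=1$ is the lower bound in Theorem 5.2(i).

### B.4 Very Small Versions

In this section $k=k'=1$.

*Theorem 5.2(ii).* Let $N=o(\log n)$ and $q=\lceil\eta\log n\rceil$ with $\eta>0$ small. By (8),

$$
\mathsf H^2\lesssim n\,e^{CN}(CN/q)^q\to0 .
$$

By (7), $\Gamma\gtrsim n^{-C\eta}$, while $\operatorname{sd}(\Theta)\lesssim n^{-1/3}$. Since $\eta$ is arbitrary and $R_{n,j}$ is bounded, the claim follows.

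*The cap $1-\gamma$.* This matters only for $\gamma>1/2$. Leave at least one version unpaired. Multiply the propensities of all paired versions by $\omega=n^{-(1-\gamma)-\eta}$, and give the released mass to an unpaired version. Assumption A still holds.

This replaces $N$ by $\omega N=n^{-\eta+o(1)}$ and $\Theta$ by $\omega\Theta$. For fixed $q>1/\eta$, (8) gives $\mathsf H^2\lesssim J(\omega N)^{q+1}\to0$. The separation is of order $\omega$, and the standard deviation is $O(\omega J^{-1/2})$. Let $\eta\downarrow0$.

### B.5 Unknown Density

This cap matters only for $a+b<1/2$. Let $\zeta(z)=1/6$ for $z_1<3/4$ and $\zeta(z)=-1/2$ otherwise. Then $\int\zeta=0$, and $\zeta$ is constant on the support of $\phi$.

Fix $q$, and take $k\asymp n^{1+1/q}$, $\delta_w=ck^{-a}$ and $\delta_v=ck^{-b}$. Let $f_1$ be the density of $Z$ in group 1. On each cube $Q$, and for all pairs at once, set

$$
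f_1=1+U\zeta_Q,\qquad f_1w_t=f_1+\delta_wS'\phi_Q,\qquad f_1w_t\mu_t(\cdot)=\delta_vS\phi_Q .
$$

Because $f_1$ is constant on the support of $\phi_Q$, Assumptions A and B hold. Also $p_t^1=1/J$.

The priors are independent across cubes. With probability $1/2$, set $U=S=S'=0$. Otherwise $S$ and $S'$ are independent uniform signs, and $U\sim\Lambda_{\mp SS'}$. We have

$$
\int_Q\mu_t(\cdot)\,f_1=-\frac{\delta_v\delta_w}{k}\Big\{\frac{SS'\int\phi^2}{1+U/6}+O(\delta_w)\Big\}.
$$

By (6), $\Gamma\asymp k^{-a-b}$ and $\operatorname{sd}(\Theta)\lesssim\Gamma/\sqrt k$.

The density relative to $P_0$ is linear in $(U,S,S')$, and the three directions are orthogonal. The calculation of Section B.2 applies with the cubes as blocks and one $\sinh$ factor for each sign. All three coefficients are $O(n/k)$, so

$$
\mathsf H^2\lesssim k\,(n/k)^{q+2}\asymp n^{-1/q}\to0 .
$$

Hence $R_{n,j}\gtrsim n^{-(1+1/q)(a+b)}$ for large fixed $q$. Letting $q\to\infty$ completes the proof of Theorem 5.1.

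## C Proof of the Upper Bound in Theorem 5.2(i)

For the control, apply Proposition 6.1 with $\min\{\alpha,\beta\}$ in place of $\beta$ and with $\epsilon=n^{-\alpha/(2\alpha+d)}$. This suffices because $\mathcal V(\epsilon,n)/n\le\epsilon^{-1/a}/n=\epsilon^2$. It remains to estimate $\psi_{hg}$. We use inverse propensity weights that are noisy but nearly unbiased.

### C.1 The Weights

Split the sample into three equal parts. Divide the first into $L=\lceil C\log n\rceil$ equal folds, and condition on all covariates. Let $w=Je_t(g,\cdot)$, which lies in $[c_1,c_2]=[C_0^{-2},C_0^2]$. Let $j_0$ now be a large constant, and choose an integer $R$ with $2^R\asymp n^{1/(2\alpha+d)}$.

In fold $l$ and group $g$, regress $J\,1\{T=t\}$ on the piecewise polynomials of level $j\le j_0+R$. Call the fit $\tilde w_j^l$.

The expected number of units in each cube and fold is at least a positive power of $n$. By Bernstein's inequality, all normalized empirical Gram matrices have eigenvalues in $[1/(2C_0),2C_0]$, except with probability $O(n^{-2})$. On this event, $\tilde w_j^l$ has pointwise bias $O(2^{-j\alpha})$ and variance $O(2^{jd}L/N)$.

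Put $\hat u_0^l=1-\tilde w_{j_0}^l/c_2$ and $\hat u_i^l=(\tilde w_{j_0+i-1}^l-\tilde w_{j_0+i}^l)/c_2$ for $1\le i\le R$. Define

$$
\hat\omega_t=\frac1{c_2}\sum_{m=0}^L\ \sum_{i_1+\dots+i_m\le R}\ \prod_{l=1}^m\hat u_{i_l}^l .
$$

Let $u_i^l=E\hat u_i^l$, and define $u_{R+1}^l$ by $\sum_{i=0}^{R+1}u_i^l=1-w/c_2$. Then

$$
|u_0^l|\le1-c_1/c_2+C2^{-j_0\alpha},\qquad |u_i^l|\lesssim2^{-(j_0+i)\alpha}\quad(i\ge1).
$$

Fix $\eta\in(0,\alpha)$ and let $\tau=1-c_1/(2c_2)$. Choose $j_0$ large and then $n$ large. Since $N/L\to\infty$, at every $z$,

$$
\sum_{i=0}^{R+1}2^{(\alpha-\eta)i}|u_i^l|\le\tau,\qquad
\sum_{i=0}^R2^{-(d/2+\eta)i}\|\hat u_i^l\|_2\le\tau .
$$

Expand $1/w=c_2^{-1}\sum_m(1-w/c_2)^m$. Up to order $L$, the terms missing from $E\hat\omega_t$ are those with $\sum_li_l>R$. The first inequality bounds them. The second inequality, together with independence of the folds, bounds the retained terms. Thus

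$$
|E\hat\omega_t-1/w|\lesssim2^{-(\alpha-\eta)R}+\tau^L,\qquad \|\hat\omega_t\|_2\lesssim2^{(d/2+\eta)R}. \tag{10}
$$

We choose the constant in $L$ so that $\tau^L\le1/n$.

### C.2 The Estimator

Let $\hat e_{th}$ be the frequency of $(T,G)=(t,h)$ in the third part. Let $H_t$ be $\hat e_{th}$ times the average, over the second part, of

$$
J\,1\{T_i=t,G_i=g\}\,Y_i\,\hat\omega_t(Z_i).
$$

We estimate $\psi_{hg}$ by $\sum_tH_t$, clipped to $[-1,1]$.

By (10), the conditional mean of $\sum_tH_t$ is within $O(2^{-(\alpha-\eta)R})$ of the two-sample average of

$$
1\{G_i=h,G_{i'}=g\}\sum_{t\ge1}e_t(X_i)\,\mu_t(X_{i'}).
$$

This kernel is bounded and has mean $\psi_{hg}$. So the average is within $O(n^{-1/2})$ of $\psi_{hg}$ in $L^2$.

By Minkowski's inequality and $N\ge1$, we have $\|H_t\|_2\lesssim J^{-1}2^{(d/2+\eta)R}$. Let $H_t^{(i)}$ be the value of $H_t$ after redrawing $(T_i,Y_i)$ given $X_i$. A redraw changes at most two of the $H_t$. Each $H_t$ has Hoeffding degree at most $L+2$. The Efron–Stein inequality therefore gives

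$$
\operatorname{Var}\Big(\sum_tH_t\Big)\le\sum_t\sum_iE\big(H_t-H_t^{(i)}\big)^2\le2(L+2)\sum_t\operatorname{Var}(H_t)\lesssim\frac LJ\,2^{(d+2\eta)R}.
$$

Since $J=n^{1-o(1)}$, the mean squared error is at most $n^{-2(\alpha-\eta)/(2\alpha+d)+o(1)}$. Letting $\eta\downarrow0$ completes the proof. $\square$
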